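\documentclass[letterpaper]{article}
\usepackage[letterpaper]{geometry}
\usepackage[parfill]{parskip}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[numbers]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\newcommand{\vt}{\boldsymbol{\theta}}
\newcommand{\va}{\mathbf{a}}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\vc}{\mathbf{c}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\ang}{\measuredangle}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\xhdr}[1]{\vspace{1mm}\noindent\textbf{#1.}}

\title{Can a Moral Machine Be Truthful and Proportional\\ on Every Draw?}
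\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
One way to settle the ethical choices of an automated system is to merge its stakeholders' linear preferences into a single scoring vector. Feffer, Heidari, and Lipton (2023) showed that averaging these preferences lets a strategic majority win every dispute. They noted that randomized dictatorship is truthful and proportional in expectation, but an unlucky draw can shut a group out for good. In this paper, we ask what a truthful lottery can guarantee on \emph{every} draw. We keep their model, with $d$ features, spherically symmetric alternatives, and cosine payoffs, which we take in expectation. We prove the following:
(a) for $d\ge4$ and any number of voters, there is a strategy-proof mechanism whose every draw agrees with each like-minded group of population share $\alpha$ on at least an $\alpha$ fraction of all cases;
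(b) if the group's members differ pairwise on at most an $\eta$ fraction of cases, each still receives $\alpha-4\eta$;
(c) with two groups, the guarantee in (a) is attainable if and only if $d\ge3$;
and (d) with two groups and $d\ge3$, such a mechanism can assure the minority of half its proportional share of the \emph{disputed} cases, and no constant larger than one half works for all $\alpha$. We also find the optimal share for each $\alpha$ and each level of disagreement. For arbitrary populations with $d=3$, we obtain only two thirds of the guarantee in (a).
\end{abstract}

\section{Introduction}

Automated systems now make decisions on which people hold conflicting moral views, and participatory design seeks to give those people a say. The Moral Machine \citep{awad} collected millions of judgments about dilemmas facing autonomous vehicles. \citet{noothigattu} represented each respondent by a linear \emph{preference vector} and proposed that the vehicle follow the average vector.

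\citet{feffer} exposed two defects of this proposal in a population with a majority and a minority. Under truthful reporting, the minority wins less than its share of the disputed cases. Under strategic reporting, it wins none in any pure equilibrium. Each defect has a known remedy. \citet{baharav} proved that the \emph{angular mean} agrees with every group of share $\alpha$ on at least an $\alpha$ fraction of all cases. That rule can be manipulated, as can every deterministic, unanimous rule other than a dictatorship \citep{chenwang-a}. Randomized dictatorship, which Feffer et al.\ discuss, cannot be manipulated, but it is proportional only before the draw. The vector is drawn once and then decides every case. Thus a 10\% minority loses all disputes nine times out of ten, and on the tenth the majority loses them all.

In this paper, we study how far this remedy can be improved. We call a lottery \emph{ex post proportional} if every vector that it draws meets the guarantee of the angular mean. Alternatives are spherically symmetric and have $d$ features. Unless we say otherwise, voters maximize the expectation of the cosine payoff of \citep{feffer}. Our results are as follows:
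\begin{enumerate}
\item[(i)] For $d\ge4$ and any number of voters, a strategy-proof and ex post proportional mechanism exists. Groups need not be homogeneous: if the members of a group of share $\alpha$ differ pairwise on at most an $\eta$ fraction of cases, every draw agrees with each member on at least an $\alpha-4\eta$ fraction (Theorem~\ref{thm:main}).
\item[(ii)] For $d=2$, no such mechanism exists, even with two groups (Theorem~\ref{thm:circle}).
\item[(iii)] For two groups and $d\ge3$, one coin flip suffices. Both of its outcomes give the minority the same share of the disputed cases, and this share is between $\alpha/2$ and $\alpha$ (Theorem~\ref{thm:coin}).
\item[(iv)] For two groups, no strategy-proof, ex post proportional mechanism guarantees a larger share of the disputes than this coin flip, at any level of disagreement. The best guarantee over all levels is $(1/2+O(\sqrt\alpha))\alpha$ as $\alpha\to0$ (Theorem~\ref{thm:lower}).
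\end{enumerate}
Results (ii) and (iii), and the asymptotic bound in (iv), also hold if voters maximize their expected fraction of agreeing cases. We prove (i) only for the cosine payoff. For arbitrary populations with $d=3$, we guarantee a homogeneous group $2\alpha/3$ rather than $\alpha$ (Proposition~\ref{prop:three}).

Two lessons follow. First, although truthful compromise requires a lottery, the lottery need not put anyone's proportional share at risk, and four features suffice however large the population is. Second, it matters which cases are counted. A full share of all cases can be guaranteed to both groups, while a full share of the disputed cases, the measure of Feffer et al., cannot be added to that guarantee.

\section{Related Work}

Our model and our measure of disputed cases come from \citet{feffer}. The closest later work treats proportionality and incentives separately.

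\paragraph{Proportional decision rules}
Our notion of a proportional vector is the long-run individual proportionality of \citet{baharav}. They attain it when the true vectors are given. Theorem~\ref{thm:main} attains it when the vectors must be elicited from strategic voters. Proportionality has also been studied for rankings of a fixed set of alternatives \citep{lederer} and for sequences of separate votes \citep{chandak}, where the decisions need not come from one linear rule.

\paragraph{Truthful lotteries}
\citet{gibbard} identified votes between two fixed outcomes as building blocks of strategy-proof lotteries, and \citet{barbera} integrated such votes to obtain rules for expected utility maximizers. On the sphere, \citet{chenwang-b} integrate votes on random directions to obtain a mean vector. They then restore unit length by adding a random component orthogonal to the reports. We use a mean of the same form, with vote weights chosen for proportionality.

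Chen and Wang aim to remove risk, and they require truthfulness for every increasing concave function of the cosine, which is stronger than our requirement. Their construction needs a direction orthogonal to the reports. They therefore assume more features than voters, or sample a committee of fewer than $d$ members, and a sampled committee can miss a group altogether. The main work in Theorem~\ref{thm:main} is to protect all groups at once when the reports span the whole space.

In facility location, \citet{gomes} and \citet{nguyen} also obtain truthfulness by moving the outcome orthogonally to the reports. Our coin flip is a weighted, spherical counterpart of their two-agent lottery. Their lower bounds concern the maximum distance to an agent, whereas ours concern the division of disputed cases.

\section{Our Problem Setup}

Let $\Sp$ be the unit sphere in $\mathbb{R}^d$. Voters $1,\dots,n$ have weights $\alpha_i>0$ that sum to one. A \emph{coalition} is a nonempty set $G$ of voters, and $\alpha(G)$ is its total weight. Voter $i$ has a true preference vector $\vt_i^*\in\Sp$ and reports some $\vt_i\in\Sp$.

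A \emph{case} is the difference $\vz$ of two independent alternatives from a spherically symmetric distribution with no atom at the origin. A vector $\vt$ decides the case by the sign of $\vt\cdot\vz$. Only the direction of $\vz$ matters, so we take $\vz$ to be standard Gaussian. By \citep[Proposition 1]{feffer}, the fraction of cases on which $\vu,\vv\in\Sp$ agree is
\[
\rho(\vu,\vv)=1-\ang(\vu,\vv)/\pi .
\]

\paragraph{Mechanisms and payoffs}
A \emph{mechanism} maps each profile of reports to a lottery over $\Sp$, from which the aggregate $\vt_C$ is drawn once. Voter $i$'s \emph{cosine payoff} is $\E[\vt_C\cdot\vt_i^*]$, and the voter's \emph{agreement payoff} is $\E[\rho(\vt_C,\vt_i^*)]$. The two payoffs rank vectors identically, but they can rank lotteries differently. A mechanism is \emph{strategy-proof} for a payoff if a truthful report maximizes that payoff whatever the others report. Changing one report at a time shows that voters who share a true vector then cannot gain by deviating together.

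\paragraph{Proportionality on every draw}
The \emph{internal disagreement} of a coalition is $\eta(G)=\max_{i,j\in G}\ang(\vt_i,\vt_j)/\pi$.

\begin{definition}
A vector $\vt\in\Sp$ is \emph{robustly proportional} for a profile if
\begin{equation}\label{eq:robust}
\rho(\vt,\vt_i)\ge\alpha(G)-4\eta(G)\qquad\text{for every coalition $G$ and every $i\in G$.}
\end{equation}
It is \emph{proportional} if \eqref{eq:robust} holds for the coalitions with $\eta(G)=0$. A mechanism is \emph{ex post (robustly) proportional} if, at every profile, $\vt_C$ is (robustly) proportional with probability one.
\end{definition}

The definition refers to reports, so a truthful group is protected regardless of what everyone else does. The level $\alpha(G)$ cannot be raised for all groups, because $\rho(\vt,\va)+\rho(\vt,-\va)=1$.

\paragraph{Two groups}
The \emph{two-group model} of \citep{feffer} has two players: a majority $A$ of weight $1-\alpha$ and a minority $D$ of weight $\alpha\in(0,1/2)$. We write $\va,\vb$ for their reports and put
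\[
\phi=\ang(\va,\vb),\qquad r_A=\ang(\vt_C,\va),\qquad r_D=\ang(\vt_C,\vb).
\]
For $\phi=0$, proportionality means $\vt_C=\va$. For $\phi>0$, it means $r_A\le\alpha\pi$ and $r_D\le(1-\alpha)\pi$.

A case is \emph{disputed} if $\va$ and $\vb$ decide it differently. For $\phi>0$, let $\sigma$ be the fraction of disputed cases in which $\vt_C$ sides with the minority. Let $\omega$ be the fraction of all cases in which $\vt_C$ opposes both groups. Then $r_A=\sigma\phi+\pi\omega$ and $r_D=(1-\sigma)\phi+\pi\omega$, so
\begin{equation}\label{eq:share}
\sigma=\frac{r_A-r_D+\phi}{2\phi}.
\end{equation}

\section{Findings}

We begin with arbitrary populations and then determine the limits in the two-group model.

\paragraph{A target for the expected aggregate}
Cosine payoffs depend only on $\E[\vt_C]$. We can therefore secure truthfulness by fixing this mean, and choose the lottery afterwards. Define
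\begin{equation}\label{eq:target}
V(\vz)=\pi\sum_i\alpha_i\mathbf{1}[\vt_i\cdot\vz>0],
\qquad
\vy=-\sqrt{\pi/2}\;\E\big[\vz\cos V(\vz)\big].
\end{equation}
Here $V(\vz)/\pi$ is the share of the population that votes for $\vz$. For $\bt\in\Sp$, let $\mathbb{P}_{\bt}$ and $\E_{\bt}$ refer to the probability law with density $\sqrt{2\pi}\max(\bt\cdot\vz,0)$ relative to the standard Gaussian. The next lemma adapts the incentive argument of \citep{chenwang-b}.

\begin{lemma}\label{lem:mean}
For all $\bt,\vu\in\Sp$, we have $\mathbb{P}_{\bt}[\vu\cdot\vz>0]=(1+\vu\cdot\bt)/2$ and $\vy\cdot\bt=-\E_{\bt}\cos V$. In particular, $\|\vy\|\le1$. Any mechanism with $\E[\vt_C]=\vy$ at every profile is strategy-proof for the cosine payoff.
\end{lemma}
\begin{proof}
If $h$ is bounded and odd, then $\E_{\bt}h=\sqrt{\pi/2}\,\E[(\bt\cdot\vz)h(\vz)]$. Take $h=\sign(\vu\cdot\vz)$ and use $\E[\vz\sign(\vu\cdot\vz)]=\sqrt{2/\pi}\,\vu$ to get the first identity. For the second, take $h=\cos V$, which is odd because $V(-\vz)=\pi-V(\vz)$ almost surely.

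A voter with true vector $\bt$ thus has payoff $-\E_{\bt}\cos V$, and $-\cos$ is increasing on $[0,\pi]$. Under $\mathbb{P}_{\bt}$ we have $\bt\cdot\vz>0$ almost surely, so reporting $\bt$ maximizes $V(\vz)$ almost surely.
\end{proof}

\subsection{Proportionality on Every Draw with Four or More Features}

We must write $\vy$ as an average of robustly proportional \emph{unit} vectors. A requirement $\rho(\vt,\bt)\ge r/\pi$ forbids the open cap of radius $r$ around $-\bt$. We will show that the forbidden caps, as seen from $\vy$, are too small to cover any section of the sphere through $\vy$. To measure their apparent size, we use the functions
\[
K(\xi)=\frac1\xi\sqrt{\frac{6+3\xi-\xi^2}{8}}\quad(0<\xi\le1),
\qquad
g_K(r)=2\arctan\Big(K\tan\frac r2\Big),\quad g_K(\pi)=\pi .
\]
Note that $1\le K(\xi)\le1/\xi$. For $K\ge1$, we have $g_K(r)\ge r$ and
\[
g_K'(r)=\frac{K}{\cos^2(r/2)+K^2\sin^2(r/2)}\ge\frac1K .
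\]
The first two lemmas are scalar inequalities, proved in Appendices~\ref{app:scalar} and~\ref{app:sum}.

\begin{lemma}\label{lem:scalar}
Let $0<M\le\pi$, let $W$ be a random variable with values in $[M,\pi]$, and let $\xi=M/\E W$. Then $\arccos(\E\cos W)\ge g_{K(\xi)}(M)$.
\end{lemma}

\begin{lemma}\label{lem:sum}
If finitely many numbers $\xi_j\in(0,1]$ satisfy $\sum_j\xi_j\le2$, then $\sum_j 1/(1+K(\xi_j)^2)\le1$.
\end{lemma}

Next, we show that $\vy$ keeps a margin from each coalition's cap. Let $\bar\vt=\sum_i\alpha_i\vt_i$ be the unnormalized average of the reports.

\begin{lemma}\label{lem:margin}
Let $\bt$ be the report of a member of a coalition $G$, and suppose that $r=\pi(\alpha(G)-2\eta(G))$ is positive. Then there is $\xi\in(0,1]$ such that
\[
\xi\le\frac{2\alpha(G)}{1+\bt\cdot\bar\vt}
\qquad\text{and}\qquad
\arccos(-\vy\cdot\bt)\ge g_{K(\xi)}(r).
\]
\end{lemma}
\begin{proof}
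Put $M=\pi\alpha(G)$ and $\eta=\eta(G)$. Let $Z=\pi\sum_{i\in G}\alpha_i\mathbf{1}[\vt_i\cdot\vz\le0]$ and $W=V+Z$, so that $M\le W\le\pi$. Take $\xi=M/\E_{\bt}W$. Lemma~\ref{lem:mean} gives $\E_{\bt}W\ge\E_{\bt}V=\frac\pi2(1+\bt\cdot\bar\vt)>0$, which proves the first inequality.

The same lemma gives $\E_{\bt}Z\le M\sin^2(\pi\eta/2)$. Since $0\le Z\le M$, it follows that $(\E_{\bt}Z^2)^{1/2}\le M\pi\eta/2\le2M\eta$. Let
\[
\tau=\arccos(\E_{\bt}\cos V)=\arccos(-\vy\cdot\bt),\qquad\tau'=\arccos(\E_{\bt}\cos W).
\]
Then $\cos(\tau/2)$ and $\sin(\tau/2)$ are the $L^2(\mathbb{P}_{\bt})$ norms of $\cos(V/2)$ and $\sin(V/2)$, and likewise for $\tau'$ and $W$. By Cauchy--Schwarz, and then by the convexity of $x\mapsto\cos(\sqrt x/2)$ on $[0,\pi^2]$,
\[
\cos\frac{\tau'-\tau}{2}\ \ge\ \E_{\bt}\cos\frac Z2\ \ge\ \cos\frac{(\E_{\bt}Z^2)^{1/2}}{2}.
\]
Hence $\tau\ge\tau'-2M\eta$. With $K=K(\xi)$, we have $g_K'\ge1/K\ge\xi\ge M/\pi$. Because $r=M-2\pi\eta$, Lemma~\ref{lem:scalar} now yields
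\[
g_K(r)\le g_K(M)-2M\eta\le\tau'-2M\eta\le\tau .\qedhere
\]
\end{proof}

The following lemma turns margins into a lottery. It is the only step that uses $d\ge4$.

\begin{lemma}\label{lem:hull}
Let $d\ge4$ and $\|\vy\|\le1$. Suppose that finitely many $\vc_j\in\Sp$, $r_j\in(0,\pi)$, and $K_j\ge1$ satisfy
\[
\arccos(\vy\cdot\vc_j)\ge g_{K_j}(r_j)\ \text{ for all $j$},\qquad\sum_j\frac1{1+K_j^2}\le1 .
\]
Then $\vy$ lies in the convex hull of $F=\{\vt\in\Sp:\ang(\vt,\vc_j)\ge r_j\text{ for all }j\}$.
\end{lemma}
\begin{proof}
If $\|\vy\|=1$, then $\vy\in F$, so assume $\|\vy\|<1$. The set $F$ is compact. By the separation theorem, it suffices to find, for each $\vv\in\Sp$, a point $\vt\in F$ with $\vt\cdot\vv=\vy\cdot\vv$.

Let $L$ be the positive definite square root of $(1-\|\vy\|^2)I+\vy\vy^\top$. Then $L\vy=\vy$, and $\|\vy+L\vu\|^2=(1+\vy\cdot\vu)^2$ for $\vu\in\Sp$. Therefore the standard M\"obius transformation
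\[
T(\vu)=\frac{\vy+L\vu}{1+\vy\cdot\vu}
\]
maps $\Sp$ into $\Sp$. We have $T(\vu)\cdot\vv=\vy\cdot\vv$ whenever $\vu$ is orthogonal to $L\vv-(\vy\cdot\vv)\vy$. Since $d\ge4$, some three-dimensional subspace is orthogonal to this vector. Let $\Sigma$ be its unit sphere, with the uniform probability measure. We need a point of $\Sigma$ outside all of the open sets $B_j=\{\vu\in\Sigma:\ang(T(\vu),\vc_j)<r_j\}$.

Fix $j$, and write $k=\cos r_j$ and $s=\vy\cdot\vc_j=\cos\tau_j$ with $\tau_j\in(0,\pi)$. By hypothesis, $s\le k$. A point $\vu\in\Sigma$ lies in $B_j$ exactly when $\vu\cdot(L\vc_j-k\vy)>k-s$. Since $|s|\le\|\vy\|$,
\[
\|L\vc_j-k\vy\|^2=(k-s)^2+(1-k^2)(1-\|\vy\|^2)\le(k-s)^2+(1-k^2)(1-s^2)=(1-ks)^2 .
\]
Thus $B_j$ is contained in a cap of $\Sigma$ whose radius $\beta_j\le\pi/2$ is given by $\cos\beta_j=(k-s)/(1-ks)$. Equivalently,
\begin{equation}\label{eq:apparent}
\tan\frac{\beta_j}2=\frac{\tan(r_j/2)}{\tan(\tau_j/2)} .
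\end{equation}
This ratio is at most $1/K_j$. A cap of radius $\beta_j$ in the two-sphere $\Sigma$ has measure $\sin^2(\beta_j/2)\le1/(1+K_j^2)$.

So each $B_j$ has measure at most $1/2$, and the measures sum to at most one. If these sets covered $\Sigma$, their pairwise intersections would be open and null, hence empty. They would then split the connected set $\Sigma$ into disjoint proper open subsets, which is impossible.
\end{proof}

\begin{theorem}\label{thm:main}
Let $d\ge4$. For any number of voters and any weights, there is a mechanism that is strategy-proof for the cosine payoff and ex post robustly proportional. Its lottery depends only on the weighted distribution of the reports and has at most $d+1$ outcomes.
\end{theorem}
\begin{proof}
Both $\vy$ and the set of robustly proportional vectors depend only on the weighted distribution of the reports. By Lemma~\ref{lem:mean} and Carath\'eodory's theorem, it suffices to show that $\vy$ lies in the convex hull of that set. If all reports coincide, then $\vy$ is the common report and we are done. Otherwise $\|\bar\vt\|<1$.

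First, we reduce to disjoint coalitions, as in the Vitali covering argument. List all coalitions in nonincreasing order of the score $\alpha(G)-3\eta(G)$, and select each one that is disjoint from those already selected. For each selected coalition $G_j$, let $\bt_j$ be a member's report with the largest inner product with $\bar\vt$. Let $F$ be the set of $\vt\in\Sp$ such that
\begin{equation}\label{eq:selected}
\rho(\vt,\bt_j)\ge\alpha(G_j)-2\eta(G_j)\qquad\text{for all $j$.}
\end{equation}
Every $\vt\in F$ is robustly proportional. Indeed, any coalition $G$ meets some $G_j$ whose score is at least its own. For $i\in G$, we then have $\ang(\vt_i,\bt_j)\le\pi\eta(G)+\pi\eta(G_j)$, and so
\[
\rho(\vt,\vt_i)\ge\alpha(G_j)-3\eta(G_j)-\eta(G)\ge\alpha(G)-4\eta(G).
\]

Second, we add up the margins. Condition \eqref{eq:selected} says that $\ang(\vt,-\bt_j)\ge r_j$, where $r_j=\pi(\alpha(G_j)-2\eta(G_j))<\pi$. Discard the indices with $r_j\le0$, which impose no constraint. For the others, take $\xi_j$ from Lemma~\ref{lem:margin}. If $|x|\le\|\bar\vt\|$, then $1/(1+x)\le(1-x)/(1-\|\bar\vt\|^2)$. By disjointness and the choice of $\bt_j$,
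\begin{equation}\label{eq:budget}
\sum_j\xi_j\ \le\ \sum_j\frac{2\alpha(G_j)}{1+\bt_j\cdot\bar\vt}\ \le\ \sum_{i=1}^n\frac{2\alpha_i}{1+\vt_i\cdot\bar\vt}\ \le\ \frac{2\sum_i\alpha_i(1-\vt_i\cdot\bar\vt)}{1-\|\bar\vt\|^2}\ =\ 2 .
\end{equation}
By Lemma~\ref{lem:sum}, we may apply Lemma~\ref{lem:hull} with $\vc_j=-\bt_j$ and $K_j=K(\xi_j)$. Hence $\vy$ lies in the convex hull of $F$.
\end{proof}

With three features, $\Sigma$ is only a circle, and the same argument loses a constant factor. Appendix~\ref{app:three} gives the details.

\begin{proposition}\label{prop:three}
Let $d=3$. For any number of voters and any weights, some mechanism is strategy-proof for the cosine payoff and has $\rho(\vt_C,\vt_i)\ge\frac23\alpha(G)$ on every draw, whenever $\eta(G)=0$ and $i\in G$.
\end{proposition}

\subsection{Two Features Are Not Enough}

Feffer et al.\ show that the pure equilibria of averaging lie in the plane of the two true vectors. A mechanism that is confined to a plane cannot meet our requirements.

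\begin{theorem}\label{thm:circle}
In the two-group model with $d=2$, no ex post proportional mechanism is strategy-proof for the cosine payoff or for the agreement payoff.
\end{theorem}
\begin{proof}
Identify unit vectors with angles. Take true preferences $a<b$ with $(1-\alpha)\pi<b-a<\pi$. At such a profile, the proportional vectors form the interval
\[
I(a,b)=[\,b-(1-\alpha)\pi,\ a+\alpha\pi\,],
\]
which has positive length and lies strictly between $a$ and $b$. Its left endpoint is the majority's unique favorite, and its right endpoint is the minority's.

If the majority reports $a'$ and lets $a'$ decrease to $b-\pi$, then $I(a',b)$ shrinks to the left endpoint. Both payoffs are continuous, so strategy-proofness forces the truthful lottery to select that endpoint with probability one. If the minority reports $b'$ and lets $b'$ increase to $a+\pi$, then $I(a,b')$ shrinks to the right endpoint. So the truthful lottery must also select the right endpoint with probability one, a contradiction.
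\end{proof}

\subsection{The Minority's Optimal Share of Disputed Cases}

We now consider two groups with $d\ge3$. Let $w=\sin^2(\pi\alpha/2)$. Checking the four sign patterns shows that $-\cos V(\vz)=(1-w)\sign(\va\cdot\vz)+w\sign(\vb\cdot\vz)$ almost surely. The target \eqref{eq:target} is therefore $\vy=(1-w)\va+w\vb$. The \emph{coin-flip mechanism} takes a unit vector $\ve$ orthogonal to both reports and returns
\[
\vt_\pm=\vy\pm\sqrt{1-\|\vy\|^2}\;\ve
\]
with probability $1/2$ each. To describe how it divides the disputes, define
\[
f_\phi(x)=2\arcsin\Big(\sin\frac{\pi x}2\,\sin\frac\phi2\Big),
\qquad
s_\alpha(\phi)=\frac{f_\phi(\alpha)-f_\phi(1-\alpha)+\phi}{2\phi}.
\]

\begin{theorem}\label{thm:coin}
In the two-group model with $d\ge3$, the coin-flip mechanism is ex post proportional, and it is strategy-proof for both the cosine and the agreement payoff. For $\phi>0$, both of its outcomes have $\sigma=s_\alpha(\phi)$. Moreover, $\alpha/2\le s_\alpha(\phi)\le\alpha$, with $s_\alpha(\phi)=\alpha$ only when $\phi=\pi$.
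\end{theorem}
\begin{proof}
Since $\ve$ is orthogonal to both reports,
\begin{equation}\label{eq:chords}
\begin{gathered}
\|\vt_\pm-\va\|=\sqrt w\,\|\va-\vb\|,\qquad\|\vt_\pm-\vb\|=\sqrt{1-w}\,\|\va-\vb\|,\\
\|\vt_+-\vt_-\|=2\sqrt{w(1-w)}\,\|\va-\vb\| .
\end{gathered}
\end{equation}
Hence $r_A=f_\phi(\alpha)\le\alpha\pi$ and $r_D=f_\phi(1-\alpha)\le(1-\alpha)\pi$, and both vanish if $\phi=0$. This proves proportionality, and \eqref{eq:share} gives $\sigma=s_\alpha(\phi)$.

Suppose that the minority has true vector $\vb^*$ and reports $\vb$. Ptolemy's inequality gives
\[
\|\va-\vb^*\|\,\|\vt_+-\vt_-\|\le\|\vt_+-\va\|\,\|\vt_--\vb^*\|+\|\vt_--\va\|\,\|\vt_+-\vb^*\| .
\]
If $\vb\ne\va$, then \eqref{eq:chords} turns this into $\E\|\vt_C-\vb^*\|\ge\sqrt{1-w}\,\|\va-\vb^*\|$. If $\vb=\va$, the same bound holds because $\vt_C=\va$. A truthful report attains this distance with certainty. Both the angle $2\arcsin(x/2)$ and the cosine loss $x^2/2$ are increasing convex functions of the distance $x$. By Jensen's inequality, truth is optimal for both payoffs. The argument for the majority is symmetric.

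For $\phi=\pi$, we have $f_\phi(x)=\pi x$ and $s_\alpha(\phi)=\alpha$. For $0<\phi<\pi$, put $k=\sin(\phi/2)$. Then
\[
f_\phi''(x)=-\frac{\pi^2}{2}\cdot\frac{k(1-k^2)\sin(\pi x/2)}{(1-k^2\sin^2(\pi x/2))^{3/2}}
\]
is nonpositive and strictly decreasing on $[0,1]$. As $f_\phi$ increases from $0$ to $\phi$, concavity gives $f_\phi(\alpha)\ge\alpha\phi$, and so $s_\alpha(\phi)\ge\alpha/2$. Finally, $x\mapsto s_x(\phi)$ is strictly convex on $[0,1/2]$ and equals $x$ at both endpoints. Therefore $s_\alpha(\phi)<\alpha$.
\end{proof}

For example, a 10\% minority at an angle of $150^\circ$ from the majority wins about 7.4\% of the disputes on either side of the coin. The next theorem shows that the shortfall is unavoidable. It assumes no symmetry or continuity of the mechanism.

\begin{theorem}\label{thm:lower}
Consider an ex post proportional mechanism in the two-group model with $d\ge3$.
\begin{enumerate}
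\item Suppose that it is strategy-proof for the cosine payoff, and fix $\phi\in(0,\pi]$. If $\sigma\ge s$ almost surely at every profile with angle $\phi$, then $s\le s_\alpha(\phi)$.
\item Suppose that it is strategy-proof for either payoff, and let $\alpha<1/4$. If $\sigma\ge s$ almost surely at every profile with distinct reports, then
\[
s\le\frac\alpha2\cdot\frac{1+2\sqrt\alpha}{1-2\sqrt\alpha}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
We prove item 1 here and item 2 in Appendix~\ref{app:half}. The plan is to show that incentives determine both groups' average payoffs, and that randomizing around those payoffs cannot raise the guaranteed share.

Fix a great circle, parametrized by angle. For $\gamma\in[0,\pi]$, consider the profiles in which $\va$ is at angle $x$ and $\vb$ is at angle $x+\gamma$. Let $\langle\cdot\rangle_\gamma$ denote the average over $x$. If the mechanism is not measurable in the reports, use a translation-invariant mean on the bounded functions of $x$, which exists because the circle group is abelian. We need only that the average is linear, positive, normalized, and invariant. Put
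\[
U_A(\gamma)=\langle\E[\vt_C\cdot\va]\rangle_\gamma,\qquad U_D(\gamma)=\langle\E[\vt_C\cdot\vb]\rangle_\gamma .
\]
With the other report fixed, a group's truthful payoff is a maximum of $1$-Lipschitz functions of its true vector. Hence $U_A$ and $U_D$ are $1$-Lipschitz on $[0,\pi]$.

For $0<\gamma<\pi$, project $\E[\vt_C]$ onto the plane of the circle and expand it in the basis $\va,\vb$. Let $p(\gamma)$ and $q(\gamma)$ be the averages of the two coefficients. Then
\begin{equation}\label{eq:pq}
U_A=p+q\cos\gamma,\qquad U_D=q+p\cos\gamma,
\end{equation}
so $p$ and $q$ are locally Lipschitz on $(0,\pi)$. A majority whose true vector is at angle $\gamma'$ from $\vb$ may report the vector at angle $\gamma$ instead. Averaging this incentive constraint gives
\[
U_A(\gamma')\ge p(\gamma)\cos(\gamma'-\gamma)+q(\gamma)\cos\gamma',
\]
with equality at $\gamma'=\gamma$. Thus $U_A'=-q\sin\gamma$ almost everywhere, and similarly $U_D'=-p\sin\gamma$. Comparing with the derivatives of \eqref{eq:pq}, we obtain $p'+q'\cos\gamma=q'+p'\cos\gamma=0$ almost everywhere. So $p$ and $q$ are constant, and \eqref{eq:pq} extends to $[0,\pi]$ by continuity.

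Proportionality forces $r_A=0$ at $\gamma=0$ and $r_A=\alpha\pi$ at $\gamma=\pi$. Hence $p+q=1$ and $p-q=\cos(\alpha\pi)$, that is, $p=1-w$ and $q=w$. It follows that
\begin{equation}\label{eq:moments}
\Big\langle\E\sin^2\frac{r_A}2\Big\rangle_\phi=\sin^2\frac{f_\phi(\alpha)}2,
\qquad
\Big\langle\E\sin^2\frac{r_D}2\Big\rangle_\phi=\sin^2\frac{f_\phi(1-\alpha)}2 .
\end{equation}

Now suppose that $s>s_\alpha(\phi)$. Since $s_\alpha(\phi)<1/2$, we may assume $s\le1/2$. Put $\Delta=(1-2s)\phi$, so that $0\le\Delta<f_\phi(1-\alpha)-f_\phi(\alpha)$. By \eqref{eq:share}, we have $r_D\le r_A+\Delta$ almost surely at each profile with angle $\phi$. Therefore $\sin^2(r_D/2)\le J(\sin^2(r_A/2))$, where
\[
J(x)=\sin^2\Big(\min\Big\{\frac\pi2,\ \arcsin\sqrt x+\frac\Delta2\Big\}\Big).
\]
The function $J$ is concave on $[0,1]$. Indeed, it equals $x\cos^2\frac\Delta2+(1-x)\sin^2\frac\Delta2+\sqrt{x(1-x)}\sin\Delta$ while it increases to one, and it is constant afterwards. Bounding $J$ by a supporting line at $\sin^2(f_\phi(\alpha)/2)\in(0,1)$ and using \eqref{eq:moments}, we get
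\[
\sin^2\frac{f_\phi(1-\alpha)}2\ \le\ \sin^2\frac{f_\phi(\alpha)+\Delta}2\ <\ \sin^2\frac{f_\phi(1-\alpha)}2,
\]
a contradiction.
\end{proof}

\section{Discussion}

Under cosine payoffs and with at least four features, a truthful mechanism can match the proportionality of the angular mean on every draw. With two groups, it can do so exactly when there are at least three features, and a small minority can then be assured of about half its share of the disputes. We close with the cost of these guarantees and the questions that remain.

\xhdr{Overruling undisputed cases}
Randomized dictatorship never opposes a unanimous population. The coin flip sometimes does, because its outcomes leave the plane of the reports. Theorem~\ref{thm:circle} shows that this extra room is needed. The cost is bounded by the minority's gain: since $r_D\le\phi$, we have $\omega\le\sigma\phi/\pi$. In words, the cases decided against both groups are never more frequent than the disputes won by the minority. A designer who regards unanimous judgments as inviolable may still reject this trade.

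\xhdr{Additional considerations}
We do not know whether the factor $2/3$ in Proposition~\ref{prop:three} can be raised to one, or whether Theorem~\ref{thm:main} holds for the agreement payoff. That theorem specifies the mean of the lottery and proves that a suitable support exists, but we have not given an efficient algorithm for finding the support. Like \citep{feffer}, we also rely on spherical symmetry to convert angles into fractions of cases.

\xhdr{Conclusion}
Averaging can hand every dispute to the majority, and randomized dictatorship hands every dispute to whoever is drawn. In the settings covered by our theorems, neither outcome is forced by incentives. The randomness that truthfulness requires can be confined to decision rules that already give every group its proportional share of all cases.

\begin{thebibliography}{12}

\bibitem[{Awad et~al.(2018)}]{awad}
Awad, E., Dsouza, S., Kim, R., Schulz, J., Henrich, J., Shariff, A., Bonnefon, J.-F., \& Rahwan, I. (2018).
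The Moral Machine experiment. {\em Nature}, 563, 59--64.

\bibitem[{Baharav et~al.(2026)}]{baharav}
Baharav, C., Boehmer, N., Flanigan, B., \& Wittmann, M.~T. (2026).
The end justifies the mean: A linear ranking rule for proportional sequential decisions. arXiv:2605.12717.

\bibitem[{Barber\`a et~al.(1998)}]{barbera}
Barber\`a, S., Bogomolnaia, A., \& van der Stel, H. (1998).
Strategy-proof probabilistic rules for expected utility maximizers. {\em Mathematical Social Sciences}, 35, 89--103.

\bibitem[{Chandak et~al.(2023)}]{chandak}
Chandak, N., Goel, S., \& Peters, D. (2023).
Proportional aggregation of preferences for sequential decision making. arXiv:2306.14858.

\bibitem[{Chen \& Wang(2026a)}]{chenwang-a}
Chen, S., \& Wang, P. (2026a).
Strategy-proof choice on strictly convex frontiers. arXiv:2609.26302.

\bibitem[{Chen \& Wang(2026b)}]{chenwang-b}
Chen, S., \& Wang, P. (2026b).
Truthful compromise and insurance on a sphere. arXiv:2611.17701.

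\bibitem[{Feffer et~al.(2023)}]{feffer}
Feffer, M., Heidari, H., \& Lipton, Z.~C. (2023).
Moral Machine or tyranny of the majority? arXiv:2305.17319.

\bibitem[{Gibbard(1977)}]{gibbard}
Gibbard, A. (1977).
Manipulation of schemes that mix voting with chance. {\em Econometrica}, 45, 665--681.

\bibitem[{Gomes et~al.(2026)}]{gomes}
Gomes, R., Klumper, S., Sch\"afer, G., \& Schl\"oter, J. (2026).
Improved lower bounds and output augmentation for facility location mechanisms. arXiv:2607.20196.

\bibitem[{Lederer et~al.(2024)}]{lederer}
Lederer, P., Peters, D., \& W\k{a}s, T. (2024).
The Squared Kemeny rule for averaging rankings. In {\em ACM Conference on Economics and Computation (EC)}.

\bibitem[{Nguyen et~al.(2026)}]{nguyen}
Nguyen, K.~T., Perotin, L., \& Simon, B. (2026).
Strategic facility location in Euclidean spaces. arXiv:2609.05132.

\bibitem[{Noothigattu et~al.(2018)}]{noothigattu}
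Noothigattu, R., Gaikwad, S., Awad, E., Dsouza, S., Rahwan, I., Ravikumar, P., \& Procaccia, A. (2018).
A voting-based system for ethical decision making. In {\em AAAI Conference on Artificial Intelligence}.

\end{thebibliography}

\appendix

\section{Full Proof of Lemma \ref{lem:scalar}}\label{app:scalar}
\begin{proof}
Let $m=\E W$ and $\tau=\arccos(\E\cos W)$, so that $\cos^2(\tau/2)=\E\cos^2(W/2)$. If $m=\pi$, then $\tau=\pi$ and the claim holds. Assume $m<\pi$, which gives $\tau<\pi$.

First, we find $s\in[M,m]$, with either $s=m$ or $s>\pi/4$, such that
\begin{equation}\label{eq:envelope}
\cos^2\frac\tau2\le\frac{\pi-m}{\pi-s}\cos^2\frac s2 .
\end{equation}
Let $Q(x)=\cos^2(x/2)/(\pi-x)$ on $[0,\pi)$. With $e=\pi-x$, its derivative has the sign of $\tan(e/2)-e$. This convex function of $e$ vanishes at $0$, is negative at $\pi/2$, and is positive at $3\pi/4$. So $Q$ increases up to some $s_0\in(\pi/4,\pi/2)$ and decreases afterwards. There are two cases.
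\begin{enumerate}
\item If $m\ge s_0$, take $s=\max(M,s_0)$. Then $\cos^2(x/2)\le Q(s)(\pi-x)$ on $[M,\pi]$, and taking expectations gives \eqref{eq:envelope}.
\item If $m<s_0$, take $s=m$. The line $Q(s_0)(\pi-x)$ lies above $\cos^2(x/2)$ and is tangent to it at $s_0<\pi/2$. Replacing $\cos^2(x/2)$ by this line on $[s_0,\pi]$ therefore gives a concave majorant on $[0,\pi]$. Jensen's inequality gives \eqref{eq:envelope}.
\end{enumerate}

Second, put $p=(m-s)/s$. We have
\[
\frac{m-s}{\pi-m}\ge\frac{ps}{\pi-s}+\Big(\frac{ps}{\pi-s}\Big)^2 .
\]
Taking reciprocals in \eqref{eq:envelope} and subtracting one yields
\begin{equation}\label{eq:expand}
\tan^2\frac\tau2\ge\tan^2\frac s2\left[1+\frac{s}{(\pi-s)\sin^2(s/2)}\,p+\Big(\frac{s}{(\pi-s)\sin(s/2)}\Big)^2p^2\right].
\end{equation}
We claim that the bracket is at least $1+\frac{15}8p+\frac34p^2$. This is clear if $p=0$, so let $s>\pi/4$. The coefficient of $p^2$ increases with $s$, and at $\pi/4$ it equals $1/(9\sin^2(\pi/8))>3/4$. The coefficient of $p$ is at least $32/17>15/8$, provided that
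\begin{equation}\label{eq:17}
(1-\cos s)(\pi-s)\le\tfrac{17}{16}\,s .
\end{equation}
For $s=\pi/2+x$ with $x\ge0$, the left side of \eqref{eq:17} is at most $(1+x)(\pi/2-x)\le s$. For $s=\frac\pi2(1-u)$ with $0\le u<1$, we use $\sin(\pi u/2)\ge(3u-u^3)/2$. This holds because the cubic is the Hermite interpolant of $\sin(\pi u/2)$ at the nodes $-1,-1,0,1,1$, with remainder $(\pi/2)^5\cos(\pi\zeta/2)\,u(u^2-1)^2/120\ge0$ for some $\zeta\in[-1,1]$. Hence $1-\cos s\le(1-u)^2(1+u/2)$, and
\[
\frac{(1-\cos s)(\pi-s)}{s}\le(1-u^2)\Big(1+\frac u2\Big)\le1+\frac u2-u^2\le\frac{17}{16}.
\]
This proves \eqref{eq:17} and the claim.

Finally, let $H(x)=(6+3x-x^2)/8$, which is increasing on $[0,1]$. We have $1+\frac{15}8p+\frac34p^2=(m/s)^2H(s/m)$. Since $\tan(x/2)/x$ is also increasing, \eqref{eq:expand} gives
\[
\tan^2\frac\tau2\ \ge\ \Big(\frac ms\Big)^2H\Big(\frac sm\Big)\tan^2\frac s2\ \ge\ \Big(\frac mM\Big)^2H\Big(\frac Mm\Big)\tan^2\frac M2\ =\ K(\xi)^2\tan^2\frac M2 .\qedhere
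\]
\end{proof}

\section{Full Proof of Lemma \ref{lem:sum}}\label{app:sum}
\begin{proof}
Let $P(\xi)=16\xi^2/(6+3\xi+7\xi^2)$, which equals $2/(1+K(\xi)^2)$ for $\xi>0$. We must show that $\sum_jP(\xi_j)\le2$. Clearing denominators verifies three bounds:
\begin{align*}
P(\xi)&\le\xi&&\text{on }[0,6/7],&&\text{since }(6-7\xi)(1-\xi)\ge0;\\
P(\xi)&\le\tfrac{15}{16}\xi&&\text{on }[0,4/7],&&\text{since }105\xi^2-211\xi+90\ge0;\\
P(\xi)&\le\tfrac1{16}+\tfrac{15}{16}\xi&&\text{on }[0,1],&&\text{since }(1-\xi)^2(6+105\xi)\ge0.
\end{align*}
Order the numbers so that $\xi_1\ge\xi_2\ge\cdots$. If $\xi_1\le6/7$, the first bound suffices. Otherwise, $\xi_j\le(2-\xi_1)/2<4/7$ for all $j\ge3$. Apply the third bound for $j\le2$ and the second for $j\ge3$. This gives $\sum_jP(\xi_j)\le\frac2{16}+\frac{15}{16}\cdot2=2$.
\end{proof}

\section{Full Proof of Proposition \ref{prop:three}}\label{app:three}
\begin{proof}
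As before, we may assume that the reports are not all equal. Partition the voters into classes $G_j$ with a common report $\bt_j$. Put $M_j=\pi\alpha(G_j)<\pi$ and $\tau_j=\arccos(-\vy\cdot\bt_j)$. Lemma~\ref{lem:margin} and \eqref{eq:budget} give numbers $\xi_j$ with $\sum_j\xi_j\le2$ and $\tau_j\ge g_{K(\xi_j)}(M_j)$. If $\|\vy\|=1$, output $\vy$.

Otherwise, follow the proof of Lemma~\ref{lem:hull} with $\vc_j=-\bt_j$ and $r_j=2M_j/3$, taking $\Sigma$ to be the unit circle of a two-dimensional subspace. Each $B_j$ lies in an arc of length $2\beta_j$, with $\beta_j$ given by \eqref{eq:apparent}. Convexity of the tangent and the bound $K(\xi)\ge\sqrt3/(2\xi)$ give
\[
\beta_j\le2\tan\frac{\beta_j}2\le\frac43\cdot\frac{\tan(M_j/2)}{\tan(\tau_j/2)}\le\frac4{3K(\xi_j)}\le\frac{8\xi_j}{3\sqrt3}.
\]
Thus $\sum_j\beta_j\le16/(3\sqrt3)<\pi$, and the arcs do not cover $\Sigma$. So $\vy$ is an average of unit vectors $\vt$ that satisfy $\rho(\vt,\bt_j)\ge\frac23\alpha(G_j)$ for all $j$. Lemma~\ref{lem:mean} gives strategy-proofness.
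\end{proof}

\section{Full Proof of Theorem \ref{thm:lower}, Item 2}\label{app:half}
\begin{proof}
We use the standard hinge comparison: given two sides and their included angle, the third side of a triangle on the unit sphere is no longer than in the Euclidean plane. Throughout, $\delta=\pi-\phi$.

\emph{Cosine payoff.} Take $\delta=\pi\sqrt\alpha$ and put $\ell=\pi-f_\phi(1-\alpha)$. Then $\cos(\ell/2)=\cos(\alpha\pi/2)\cos(\delta/2)$. So $\ell/2$ is the hypotenuse of a right spherical triangle with legs $\alpha\pi/2$ and $\delta/2$, and $\ell^2\le\alpha^2\pi^2+\delta^2$. Hence $\phi-f_\phi(1-\alpha)=\ell-\delta\le\alpha^2\pi^2/(2\delta)$. Since $f_\phi(\alpha)\le\alpha\pi$, item 1 gives
\[
s\le s_\alpha(\phi)\le\frac\alpha2\cdot\frac{1+\sqrt\alpha/2}{1-\sqrt\alpha},
\]
which implies the stated bound.

\emph{Agreement payoff.} We may assume $s>0$. Fix $\vb$ and a great semicircle from $\vb$ to $-\vb$. Let $\va_\phi$ be its point at angle $\phi$ from $\vb$, and let $c(\phi)=\E[r_A]$ at the profile $(\va_\phi,\vb)$. Proportionality gives $r_A\le\alpha\pi$ almost surely, so $0\le c\le\alpha\pi$. Also $r_A>0$ almost surely when $\phi>0$, since $r_A=0$ implies $\sigma=0$.

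Let $\vt_C$ be drawn at $(\va_\phi,\vb)$, where $0<\phi<\pi$. A majority with true vector $\va_{\phi'}$ could report $\va_\phi$, so
\[
c(\phi')\le\E\,\ang(\vt_C,\va_{\phi'}).
\]
In particular, $c$ is $1$-Lipschitz on $(0,\pi)$. Let $\psi$ be the angle at $\va_\phi$ between the arcs to $\vt_C$ and to $\vb$. As $\epsilon\downarrow0$, we have $\ang(\vt_C,\va_{\phi-\epsilon})=r_A-\epsilon\cos\psi+o(\epsilon)$. By dominated convergence, $c'(\phi)\ge\E\cos\psi$ wherever $c$ is differentiable.

The triangle with vertices $\va_\phi$, $\vt_C$, and $-\vb$ has sides $r_A$ and $\delta$ with included angle $\pi-\psi$. Therefore
\[
\pi-r_D\le\sqrt{\delta^2+r_A^2+2\delta r_A\cos\psi}\le\delta+r_A\cos\psi+\frac{r_A^2}{2\delta}.
\]
Substituting into \eqref{eq:share} gives $2\phi s\le r_A(1+\cos\psi)+r_A^2/(2\delta)$ almost surely. For $\pi\sqrt\alpha\le\delta\le2\pi\sqrt\alpha$, it follows that
\[
\cos\psi\ \ge\ \frac{2\phi s}{r_A}-1-\frac{r_A}{2\delta}\ \ge\ \frac{2(1-2\sqrt\alpha)s}{\alpha}-1-\frac{\sqrt\alpha}2\ =:\ \kappa .
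\]
Thus $c'\ge\kappa$ almost everywhere on an interval of length $\pi\sqrt\alpha$. Because $0\le c\le\alpha\pi$, we must have $\kappa\le\sqrt\alpha$. Rearranging gives $s\le\frac\alpha2(1+\frac32\sqrt\alpha)/(1-2\sqrt\alpha)$, which again implies the stated bound.
\end{proof}

\end{document}
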